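# THE AMISE AS A LOWER BOUND FOR SHIFT INVARIANT DENSITY ESTIMATORS ON THE LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be a shift invariant operator on $\mathbb R$ with exponentially decaying generators and maximal polynomial order $\varrho\ge1$. We consider steps $h_k\to0$ with $h_k/h_{k+1}$ bounded. An $L^2$ error $O(h_k^\varrho)$ is possible for a function outside $W_2^\varrho$ if and only if $Q$ is a projection onto a refinable space or a translated spline space. For all other $Q$, and for such bandwidths, the minimal AMISE constant bounds the upper limit of the normalized MISE from below at every square integrable density. An example shows that the bound on the ratios cannot be dropped.

2020 *Mathematics Subject Classification*: 41A40, 41A27, 42C40, 62G07, 62G20.

*Key words and phrases*: shift invariant operators, saturation, refinable functions, density estimators, AMISE, superefficiency.

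**1. Saturation and lower bounds.** Let $F,G:\mathbb R\to\mathbb R$ be measurable and satisfy

$$|F(x)|+|G(x)|\le Cq^{|x|} \tag{1}$$

for some $0<q<1$. They generate the *shift invariant operator*

$$Qf(x)=\int_{\mathbb R}K(x,y)f(y)\,dy,\qquad K(x,y)=\sum_{\alpha\in\mathbb Z}F(y-\alpha)G(x-\alpha), \tag{2}$$

and its dilates $Q_h=\sigma_hQ\sigma_{1/h}$, where $\sigma_hf(x)=f(x/h)$. Throughout, $Q$ has *maximal polynomial order* $\varrho\ge1$. This means that $QP=P$ a.e. for polynomials of degree less than $\varrho$, but not for $P_\varrho(x)=x^\varrho$. We write $\|\cdot\|$ and $\|\cdot\|_T$ for the norms of $L^2(\mathbb R)$ and $L^2(-T,T)$.

Dziedziul [Dz, Theorems 1.1 and 1.3] proved, in particular, that for $f$ in the Sobolev space $W_2^\varrho$,

$$\|Q_hf-f\|\le Ch^\varrho\|f^{(\varrho)}\|,\qquad \lim_{h\to0}\frac{\|Q_hf-f\|^2}{h^{2\varrho}}=\beta\|f^{(\varrho)}\|^2, \tag{3}$$

where $\beta=(\varrho!)^{-2}\int_0^1|QP_\varrho-P_\varrho|^2>0$ (see also [BU]). From (3) he obtained the AMISE of the associated density estimator. A rough function, however, may be approximated better than every smooth one, as happens for dyadic step functions and the Haar projection. We find all operators for which the rate in (3) can be reached without smoothness, along steps with bounded ratios.

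Let $V$ be the closed span in $L^2$ of the integer shifts of $G$. Let $B$ be the B-spline with knots $0,1,\dots,\varrho$. We say that

• $V$ is *refinable* if $V\subset\sigma_{1/M}V$ for some integer $M\ge2$;

• $V$ is a *spline space with shift* $s\in\mathbb R$ if it is the closed span of the integer shifts of $B(\cdot-s)$;

• $Q$ is *resonant* if it is a projection onto $V$ and $V$ is of one of these two kinds;

• a positive sequence $(h_k)$ is *admissible* if $h_k\to0$ and $\sup_k h_k/h_{k+1}<\infty$.

Inverse theorems at the saturation order are known for particular families. For splines they use all uniform partitions or a mixing condition on the knots (see [G], [R], [BR], [DR]). For sampling Kantorovich operators see [CV], and for the relation between dyadic Haar approximation and Sobolev spaces see [GSU]. The following theorem covers every kernel (2), with no smoothness of $F$ or $G$ and no mixing condition. Its main point is that refinability appears as a conclusion. We know of no earlier result of this kind.

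THEOREM 1.1. *The operator $Q$ is resonant if and only if there are $f\in L^2\setminus W_2^\varrho$ and an admissible sequence $(h_k)$ such that*

$$\|Q_{h_k}f-f\|=O(h_k^\varrho). \tag{4}$$

*Proof. Step 1: Fourier transforms.* Put $e(x)=e^{2\pi ix}$ and $\hat g(\omega)=\int g(x)e(-x\omega)\,dx$. By (1), $\hat F$ and $\hat G$ are bounded and holomorphic in a strip around $\mathbb R$. The $1$-periodic function $x\mapsto e(-\omega x)Q[e(\omega\,\cdot)](x)$ has Fourier coefficients $\hat F(-\omega)\hat G(\omega+n)$. Differentiation at $\omega=0$ gives the Strang–Fix conditions [SF]: $Q$ reproduces the polynomials of degree less than $r$ if and only if

$$\hat F(-\omega)\hat G(\omega+n)=\delta_{n,0}+O(\omega^r)\qquad(n\in\mathbb Z). \tag{5}$$

We normalize so that $\hat F(0)=\hat G(0)=1$. Since $\hat B(\omega)=\big((1-e(-\omega))/(2\pi i\omega)\big)^\varrho$, the function

$$\psi=\hat G/\hat B$$

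is holomorphic in the strip. It satisfies $\psi(0)=1$, and $\psi(-\omega)=\overline{\psi(\omega)}$ on $\mathbb R$. Set

$$r_n(\omega)=\psi(\omega+n)/\psi(\omega).$$

We note that

$$r_1(\omega)=\kappa e^{ic\omega}\text{ with }c\in\mathbb R\quad\Longrightarrow\quad c=0,\ |\kappa|=1. \tag{6}$$

Indeed, in this case $|\psi(\omega+n)|=|\psi(\omega)|\,|\kappa e^{ic\omega}|^n$ for $n\in\mathbb Z$. For non-real $\omega$ the left side is $O(|n|^\varrho)$, so $|\kappa e^{ic\omega}|=1$ on an open set.

By [BDR, Theorem 2.14], $V$ consists of those $g\in L^2$ for which $\hat g/\hat G$ is $1$-periodic. The function $\hat B(M\omega)/\hat B(\omega)$ is $1$-periodic for integer $M$. Together with (6), this gives

$$\begin{aligned}V\subset\sigma_{1/M}V&\iff\psi(M\omega)/\psi(\omega)\text{ is $1$-periodic},\\ V\text{ is a spline space}&\iff r_1\text{ is constant}.\end{aligned} \tag{7}$$

We also need

$$\Lambda(\omega)=\sum_\alpha\langle G,F(\cdot-\alpha)\rangle e(-\alpha\omega)=\sum_n\hat G(\omega+n)\hat F(-\omega-n). \tag{8}$$

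Both series converge locally uniformly in a strip, and $\widehat{Q^2g}=\Lambda\widehat{Qg}$ for $g\in L^2$. If $\Lambda\equiv1$, then $QG=G$ and $Q$ is a projection onto $V$.

*Step 2: resonant operators.* Let $Q$ be resonant. Suppose first that $V\subset\sigma_{1/M}V$. Following an idea of Walter and Shen [WS], take

$$f=\sum_\alpha e^{-\varepsilon|\alpha|}G(\cdot-\alpha)\in V.$$

Since $\sum_\alpha G(\cdot-\alpha)=1$, for small $\varepsilon>0$ we have, almost everywhere,

$$|f(x)-e^{-\varepsilon|x|}|\le Ce^{-\varepsilon|x|}\sum_\alpha(e^{\varepsilon|x-\alpha|}-1)q^{|x-\alpha|}\le\tfrac12e^{-\varepsilon|x|}.$$

So a multiple of $f$ is a probability density. It satisfies $Q_hf=f$ for $h=M^{-k}$, and $f\notin W_2^\varrho$ by (3).

Now let $V$ be a spline space with shift $s$. Take $f=B(\cdot-x_0)\notin W_2^\varrho$, where $x_0$ is the golden ratio, and let $p_k/q_k$ be the convergents of $x_0$. As the integer $N$ runs through $[q_k,2q_k)$, the numbers $Np_k/q_k$ run through all multiples of $1/q_k$ modulo $1$. Also $|Nx_0-Np_k/q_k|\le2/q_k$. Hence there are an integer $N_k\in[q_k,2q_k)$ and a point $x_k\in(\mathbb Z+s)/N_k$ with $|x_k-x_0|\le6N_k^{-2}$.

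The sequence $h_k=1/N_k$ is admissible, and $Q_{h_k}$ fixes $B(\cdot-x_k)$. Split $f-B(\cdot-x_k)$ at frequency $N_k$. Apply (3) to the low frequencies and the boundedness of $Q$ to the high ones. This gives

$$\begin{aligned}\|Q_{h_k}f-f\|^2&\le C\int_{\mathbb R}\min(1,|h_k\xi|^{2\varrho})\min(1,h_k^4\xi^2)\,|\xi|^{-2\varrho}\,d\xi\\ &\le\begin{cases}Ch_k^{2\varrho+1},&\varrho\ge2,\\ Ch_k^2,&\varrho=1.\end{cases}\end{aligned} \tag{9}$$

*Step 3: two estimates.* For the converse, assume (4) with $f\notin W_2^\varrho$. Then

$$U(\xi)=\xi^\varrho\hat f(\xi)\quad\text{belongs to }L^2_{\rm loc}\setminus L^2.$$

Passing to a subsequence, we may assume that the numbers $N_k=1/h_k$ satisfy $2\le N_{k+1}/N_k\le L$ for some $L$.

Let $N$ be one of the $N_k$ and put $R=f-Q_{1/N}f$. The transform of $Q_{1/N}f$ is $\hat G(\xi/N)$ times an $N$-periodic function. Therefore

$$U(\xi)=\psi(\xi/N)c(\xi)+\xi^\varrho\hat R(\xi)$$

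with $c$ of period $N$. Eliminating $c$ and using (4), we get, for all $n\in\mathbb Z$ and $A>0$,

$$\big\|\psi(\cdot/N)\,U(\cdot+nN)-\psi(\cdot/N+n)\,U\big\|_{AN}\le C_{n,A}. \tag{10}$$

The transform of $Q_{1/N}R$ is $(1-\Lambda(\cdot/N))(\hat f-\hat R)$, so

$$\big\|(1-\Lambda(\cdot/N))\hat f\big\|\le CN^{-\varrho}. \tag{11}$$

Suppose that $\psi$ vanishes at all non-zero integers. By (5), (8) and the maximality of $\varrho$, the function $1-\Lambda$ then has a zero of order exactly $\varrho$ at $0$. Now (11) gives $U\in L^2$, which is false. We may thus fix an integer $b\ge1$ with $\psi(\pm b)\ne0$.

*Step 4: weights.* By (10), the part of $U$ near the origin reappears, multiplied by a constant, near each multiple of $N$. We shall compare these constants for different $N$.

In Steps 4–6, all limits in $k$ are taken along a fixed free ultrafilter. A *scale* is a sequence $S=(S_k)$ with terms in $\{N_1,N_2,\dots\}$ and $S_k\to\infty$. A real sequence $t=(t_k)$ has *weight* $u\in\mathbb C$ if

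$$\sup_{T>0}\ \lim_k\|U(\cdot+t_k)-uU\|_T<\infty. \tag{12}$$

A sequence has at most one weight, because $U\notin L^2$. The zero sequence has weight $1$.

Let $t$ have weight $u$, let $S$ be a scale, and let $t_k/S_k\to\omega\in\mathbb R$. Then:

(a) if $\psi(\omega)\ne0$, the sequence $t+nS$ has weight $u\,r_n(\omega)$;

(b) if $u\ne0$, then $\Lambda(\omega)=1$.

To see this, fix $T$. The functions $\psi((\xi+t_k)/S_k+n)$ and $\Lambda((\xi+t_k)/S_k)$ converge uniformly on $|\xi|\le T$, and $\lim_k\|U(\cdot+t_k)\|_T$ is finite. So (10), with $A=|\omega|+1$, and (11) give

$$|\psi(\omega)|\lim_k\|U(\cdot+t_k+nS_k)-r_n(\omega)U(\cdot+t_k)\|_T\le C,$$

$$|1-\Lambda(\omega)|\lim_k\|U(\cdot+t_k)\|_T\le C,$$

with $C$ independent of $T$. The first inequality proves (a). The second proves (b) on letting $T\to\infty$.

Continuity of translation in $L^2_{\rm loc}$ gives a third rule:

(c) if $t$ has weight $u$ and $t_k'-t_k\to0$, then $t'$ has weight $u$.

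*Step 5: a functional equation.* For $j\in\mathbb Z$ let $S^j$ be the scale $(N_{k+j})_k$, and put $\lambda_j=\lim_kN_{k+j}/N_k$. Then $\lambda_0=1$ and $2\le\lambda_{j+1}/\lambda_j\le L$.

By (a), each $bS^l$ has weight $\psi(b)\ne0$. By (b), $\Lambda(b\lambda_l)=1$. These points accumulate at $0$ as $l\to-\infty$, so $\Lambda\equiv1$. Thus $Q$ is a projection onto $V$. Moreover, by (8), $\psi$ does not vanish identically on any coset $\omega+\mathbb Z$ with $\omega\in\mathbb R$.

Fix $i<j$ and $n\in\mathbb Z$. Put $\lambda=\lambda_j/\lambda_i$ and $\omega=b\lambda_l/\lambda_i$. We compute the weight of $bS^l+S^i+nS^j$ by adding the last two terms in either order. The zeros of $\psi$ are isolated, so (a) applies at every stage when $-l$ is large. Uniqueness of weights yields

$$r_1(\omega)\,r_n\Big(\frac{\omega+1}{\lambda}\Big)=r_n\Big(\frac\omega\lambda\Big)\,r_1(\omega+n\lambda). \tag{13}$$

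These points $\omega$ also accumulate at $0$, so (13) is an identity of meromorphic functions.

By Lemma 1.1 below, either $r_1$ is constant, or $M=\lambda_j/\lambda_i$ is an integer for some $i<j$. In the first case (7) finishes the proof. We continue with the second.

*Step 6: alignment of the grids.* Put $d=bS^j-bMS^i$, so that $d_k/N_k\to0$. Apply (a) first to subtract $bMS^i$ and then to add $bS^j$. The second application is allowed because $\psi(-b)\ne0$. With $v=r_{-bM}(0)r_b(-b)$ we obtain

$$t\text{ has weight }u,\quad t_k/N_k\to0\quad\Longrightarrow\quad t+d\text{ has weight }uv. \tag{14}$$

In particular $d$ has weight $v$. Adding $bMS^i$ to $d$ gives $v\,r_{bM}(0)=\psi(b)$, so $v\ne0$. There are three cases.

*Case $d_k\to0$.* By (c), the sequences $bS^l+S^j$ and $bS^l+MS^i$ have the same weight when $-l$ is large. Hence $r_1(\omega)=r_M(M\omega)$ at $\omega=b\lambda_l/\lambda_j$, and therefore identically. By (7), $V$ is refinable.

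*Case $|d_k|\to\infty$.* Given $m$, choose a scale $S$ for which $p_m=\lim_k d_k/S_k$ satisfies $L^{-m-1}\le|p_m|\le L^{-m}$. Then $S_k/N_k\to0$, and by (14) the weight of $S+d$ is $r_1(0)v$. For large $m$, rule (a) shows that it is also $v\,r_1(p_m)$. So $r_1(p_m)=r_1(0)$ for all large $m$, and $r_1$ is constant.

*Case $d_k\to\delta\in\mathbb R\setminus\{0\}$.* By (c),

$$D=U(\cdot+\delta)-vU\in L^2.$$

Let $U_\infty$ be the weak limit in $L^2_{\rm loc}$ of $U(\cdot+bN_k)$. By (12), $U_\infty-\psi(b)U\in L^2$. Since $D(\cdot+bN_k)\to0$ in $L^2_{\rm loc}$, we have $U_\infty(\cdot+\delta)=vU_\infty$. Thus

$$U=U_0+U_1,\qquad U_0(\cdot+\delta)=vU_0,\qquad U_0\ne0,\qquad U_1\in L^2.$$

The bound $\|U\|_T\le T^\varrho\|f\|$ forces $|v|=1$. Hence

$$\|U(\cdot+m\delta)-v^mU\|\le2\|U_1\|\qquad(m\in\mathbb Z).$$

Take a real $\omega$ with $\psi(\omega)\ne0$, and integers $m_k$ with $m_k\delta/N_k\to\omega$. Put $w=\lim_kv^{m_k}$. By the last inequality, $(m_k\delta)$ has weight $w$ and $(N_k+m_k\delta)$ has weight $r_1(0)w$. By (a), the latter weight is also $w\,r_1(\omega)$. So $r_1$ is constant.

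In the last two cases $V$ is a spline space by (7). ∎

LEMMA 1.1. *Let $\psi$ and $r_n$ be as in Step 1. Assume that $\psi(b)\neq0$ for some integer $b\ge1$, and that $\psi$ does not vanish identically on any real coset of $\mathbb Z$. Let $(\lambda_j)_{j\in\mathbb Z}$ satisfy $\lambda_0=1$ and $2\le\lambda_{j+1}/\lambda_j\le L$. If* (13) *holds for all $n$ and all $\lambda=\lambda_j/\lambda_i$ with $i<j$, then $r_1$ is constant or one of these $\lambda$ is an integer.*

*Proof.* Suppose that $r_1$ is not constant. We show that there are $\theta>0$ and an integer $J\ge1$ such that

$$\theta\lambda_j/\lambda_i\in\mathbb Z\qquad\text{whenever }j-i\ge J. \tag{15}$$

*Case 1: $\psi$ has a real zero.* Let $\mu(\omega)\ge0$ be the order of vanishing of $\psi$ at $\omega\in\mathbb R$. Equation (13) with $n=b$ says that $\psi(\omega+b\lambda)/\big(\psi(\omega)r_b(\omega/\lambda)\big)$ is $1$-periodic. Therefore so is its order,

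$$P(\omega)=\mu(\omega+b\lambda)-\mu(\omega)-\mu(\omega/\lambda+b)+\mu(\omega/\lambda).$$

Choose $\varepsilon>0$ so that $\psi$ has no zero within $\varepsilon$ of $0$ or $\pm b$. By compactness there is $T_0$ such that every real coset of $\mathbb Z$ contains a point $\omega$ with $|\omega|\le T_0$ and $\mu(\omega)=0$. If $\lambda>T_0/\varepsilon$, then at such a point

$$P(\omega)=\mu(\omega+b\lambda)\ge0,\qquad P(\omega-b\lambda)=-\mu(\omega-b\lambda)\le0.$$

Both $\omega$ and $\omega-b\lambda$ run through all cosets, so $P\equiv0$. Fix $J\ge1$ with $2^J>T_0/\varepsilon$. We have shown that

$$Z_{ij}(\omega)=\mu(\omega/\lambda_i)-\mu(\omega/\lambda_j)$$

has period $b\lambda_j$ whenever $j-i\ge J$.

Take $i=j-J$. If $\omega_0$ is a real zero of $\psi$ of least modulus, then $Z_{ij}(\lambda_i\omega_0)>0$. The support of $Z_{ij}$ has at most $m$ points in $[0,b\lambda_j)$, where $m$ is twice the number of zeros of $\psi$ in $[0,bL^J]$. So the least period of $Z_{ij}$ is $b\lambda_j/m'$ for an integer $m'\le m$.

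For $l\ge j+J$, the identity $Z_{ij}=Z_{il}-Z_{jl}$ shows that $b\lambda_l$ is also a period. Hence $m!\,\lambda_l/\lambda_j\in\mathbb Z$. Since $m$ does not depend on $j$, this is (15).

*Case 2: $\psi$ has no real zero.* The function $g=r_1'/r_1$ is smooth on $\mathbb R$, and (13) with $n=1$ gives

$$g(\omega+\lambda)-g(\omega)=\frac1\lambda\Big[g\Big(\frac{\omega+1}\lambda\Big)-g\Big(\frac\omega\lambda\Big)\Big]. \tag{16}$$

If $g$ were a constant, (13) would give $e^{g\lambda}=e^{g/\lambda}$. Then $g$ would be purely imaginary, and $r_1$ would be constant by (6). So $g$ is not constant.

Any real point can be brought into $[-\lambda_1,\lambda_1]$ as follows: while its modulus lies in $(\lambda_j,\lambda_{j+1}]$, move it towards $0$ by $\lambda_j$. There are at most $L$ moves of each length $\lambda_j$. For such a move, the right side of (16) involves only values on $[-L-1,L+1]$. By (16) and its derivative, the move changes $g$ and $g'$ by $O(1/\lambda_j)$. Thus $g$ and $g'$ are bounded, and (16) now yields

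$$\sup_{\omega\in\mathbb R}|g(\omega+\lambda)-g(\omega)|\le C\lambda^{-2}\qquad(\lambda=\lambda_j/\lambda_i,\ i<j). \tag{17}$$

For $m\ge1$, the finite sums $\sum_{j\ge m}n_j\lambda_j$ with integers $|n_j|\le L$ come within $\lambda_m$ of every real number. Translation by any of them changes $g$ by $O(\lambda_m^{-2})$. So $g$ is uniformly almost periodic.

Such a function is determined by its Fourier–Bohr coefficients [B]. Hence $g$ has a non-zero coefficient at $\theta$ or $-\theta$ for some $\theta>0$. Taking this coefficient in (17) gives $|e(\theta\lambda)-1|\le C\lambda^{-2}$. In other words, there are integers $n_{ij}$ with

$$x_{ij}:=\theta\lambda_j/\lambda_i=n_{ij}+O\big((\lambda_i/\lambda_j)^2\big).$$

We now use a determinant argument going back to Khintchine [Kh]. Since $x_{i,j+1}x_{i-1,j}=x_{ij}x_{i-1,j+1}$, the integer

$$n_{i,j+1}n_{i-1,j}-n_{ij}n_{i-1,j+1}$$

is $O(\lambda_i/\lambda_j)$. Choose $J$ so that it vanishes, and $n_{ij}>0$, whenever $j-i\ge J$. Then $n_{i,j+1}/n_{ij}$ does not depend on $i\le j-J$, and so equals its limit $\lambda_{j+1}/\lambda_j$. Consequently $n_{ij}/x_{ij}$ does not depend on $j\ge i+J$, and so equals its limit $1$. This proves (15).

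*Conclusion.* By (15), the numbers $y_m=\theta\lambda_{mJ}$, $m\ge1$, are positive integers, and $\theta y_{m'}/y_m\in\mathbb Z$ for $m<m'$. So $\theta$ is rational, and $y_m$ divides $ay_{m'}$, where $a$ is the numerator of $\theta$. Pass to a subsequence along which the exponent in $y_m$ of each prime factor of $a$ is non-decreasing. Along it, $y_m$ divides $y_{m'}$, so $\lambda_{m'J}/\lambda_{mJ}$ is an integer. ∎

We turn to estimation. For independent observations $X_1,\dots,X_n$ with density $f\in L^2$, put

$$f_{h,n}(x)=\frac1{nh}\sum_{j=1}^nK(x/h,X_j/h),\qquad \mathrm{MISE}_n(f,h)=E\|f_{h,n}-f\|^2.$$

The function $H(y)=\int K^2(x,y)\,dx$ is bounded and $1$-periodic. Let $\gamma=\int_0^1H>0$. As in [Dz, Theorem 1.4], the Fejér–Mazur–Orlicz theorem gives $\int H(y/h)f(y)\,dy\to\gamma$ as $h\to0$, and this requires only that $f$ be a density. The integrated variance equals $(nh)^{-1}\int H(y/h)f(y)\,dy-n^{-1}\|Q_hf\|^2$. Hence, uniformly in $n$,

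$$\mathrm{MISE}_n(f,h)=\frac{\gamma+o(1)}{nh}+\|Q_hf-f\|^2\qquad(h\to0). \tag{18}$$

For $f\in W_2^\varrho$ the AMISE is $\gamma/(nh)+\beta h^{2\varrho}\|f^{(\varrho)}\|^2$. Its minimum over $h$ is $A(f)\,n^{-2\varrho/(2\varrho+1)}$, where

$$A(f)=(2\varrho+1)\Big(\frac\gamma{2\varrho}\Big)^{2\varrho/(2\varrho+1)}\big(\beta\|f^{(\varrho)}\|^2\big)^{1/(2\varrho+1)}>0.$$

For $f\notin W_2^\varrho$ we set $A(f)=\infty$.

THEOREM 1.2. *The inequality*

$$\limsup_{n\to\infty}\,n^{2\varrho/(2\varrho+1)}\,\mathrm{MISE}_n(f,h_n)\ge A(f) \tag{19}$$

*holds for all densities $f\in L^2$ and all admissible $(h_n)$ if and only if $Q$ is not resonant.*

*If $Q$ is resonant, there are a density $f\in L^2\setminus W_2^\varrho$ and admissible bandwidths for which $\mathrm{MISE}_n(f,h_n)$ is*

(i) *$O(w_n/n)$, for any prescribed $w_n\to\infty$, if $V$ is refinable;*

(ii) *$O(n^{-(2\varrho+1)/(2\varrho+2)})$ if $V$ is a spline space and $\varrho\ge2$;*

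(iii) *$O(n^{-2/3})$ if $V$ is a spline space and $\varrho=1$.*

*In case* (iii), *if the shift is irrational, no density in $L^2$ has error $o(n^{-2/3})$ with admissible bandwidths.*

*Proof.* For $f\in W_2^\varrho$, (19) follows from (3) and (18). Suppose that $f\notin W_2^\varrho$ and that the left side of (19) is finite. The first term of (18) gives $n^{-1/(2\varrho+1)}=O(h_n)$. The second then gives $\|Q_{h_n}f-f\|=O(h_n^\varrho)$. By Theorem 1.1, $Q$ is resonant.

For resonant $Q$ we use (18) and the densities of Step 2. In (i), let $1/h_n$ run through the powers of $M$ so slowly that $1/h_n=O(w_n)$. In (ii) and (iii), use (9) and choose $1/h_n$ among the $N_k$, of order $n^{1/(2\varrho+2)}$ and $n^{1/3}$ respectively. In each case (19) fails, since $A(f)=\infty$.

Finally, by (18), an error $o(n^{-2/3})$ implies $\|Q_{h_n}f-f\|=o(h_n)$. For an irrational shift this is excluded by Lemma 1.2. ∎

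LEMMA 1.2. *Let $V$ be the space of square integrable step functions with knots in $\mathbb Z+s$. If $0\ne f\in L^2$ and $\operatorname{dist}(f,\sigma_{h_k}V)=o(h_k)$ for an admissible sequence, then $s$ is rational.*

*Proof.* We may assume that $N_k=1/h_k$ satisfy $2\le N_{k+1}/N_k\le L$. Let $g_k$ be the best approximation to $f$ from $\sigma_{h_k}V$, and let $J_k(x)$ be its jump at the knot $x$.

Move each knot $x$ of level $k$ to a nearest knot $x^+$ of level $k+1$. This map is injective, and it turns $g_k$ into a function $\tilde g_k\in\sigma_{h_{k+1}}V$. A cell of level $k+1$ contains at most one knot $x$ of level $k$ in its interior. On such a cell, the squared distance of $g_k$ from the constants is at least $\frac12|J_k(x)|^2|x-x^+|$. Hence

$$\sum_x|J_k(x)|^2|x-x^+|=\|g_k-\tilde g_k\|^2\le2\|g_k-g_{k+1}\|^2=o(h_k^2). \tag{20}$$

Index the jumps by the maximal chains $x,x^+,x^{++},\dots$, assigning the jump $0$ to a chain before it starts. Then

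$$\|J_{k+1}-J_k\|_{\ell^2}\le2h_{k+1}^{-1/2}\|g_{k+1}-\tilde g_k\|=o(h_k^{1/2}).$$

So $J_k$ has a limit $J_\infty$, and $\|J_k-J_\infty\|_{\ell^2}=o(h_k^{1/2})$.

Suppose that $J_\infty$ has at most one non-zero coordinate. By the Cauchy–Schwarz inequality, the other jumps of $g_k$ have total size $o(1)$ on every bounded interval. Then $f$ is constant on two complementary half-lines, so $f=0$, contrary to assumption.

There are thus two chains $x_k=(a_k+s)h_k$ and $y_k=(b_k+s)h_k$ with non-zero limiting jumps. By (20), $x_k=x+o(h_k^2)$ and $y_k=y+o(h_k^2)$ for some $x,y$. Here $x\ne y$, because $|x_k-y_k|\ge h_k$. So

$$(a_k+s,\,b_k+s)=N_k(x,y)+o(1/N_k).$$

The integer vectors $z_k=(a_{k+1}-a_k,\,b_{k+1}-b_k)$ therefore satisfy $\det(z_k,z_{k+1})\to0$. They are eventually non-zero and parallel to each other, and hence to $(x,y)$. Let $(m,m')$ be one of these vectors, so that $m\ne m'$. Then $m'(a_k+s)-m(b_k+s)\to0$, which gives $(m'-m)s\in\mathbb Z$. ∎

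The last theorem shows that admissibility is needed. Let $\nu(m)$ be the exponent of $2$ in the positive integer $m$.

THEOREM 1.3. *Let $\varrho\ge1$, let $(m_k)$ be positive integers with $\nu(m_k)\to\infty$, and let $\varepsilon_k>0$. There is a compactly supported density $G$ such that the orthogonal projection $Q$ onto $V$ has the form* (1)–(2), *has maximal polynomial order $\varrho$, is not resonant, and satisfies*

$$\|Q_{2^{-m_k}}G-G\|\le\varepsilon_k\qquad\text{for all }k.$$

*Proof.* Take numbers $t_0>t_1>\dots>0$ with pairwise irrational ratios. Put $p_j=(1+e^{t_{\nu(j)}})^{-1}$ for $j\ge1$. Let $Y\in[0,1]$ have independent binary digits, the $j$th being $1$ with probability $p_j$, and set $G(x)=E\,B(x-Y)$. Then $\hat G=\hat B\psi$ with the entire function

$$\psi(\omega)=\prod_{j\ge1}\big(1-p_j+p_je(-2^{-j}\omega)\big).$$

The zeros of the $j$th factor form the set

$$2^j(\mathbb Z+\tfrac12)+iy_j,\qquad y_j=2^jt_{\nu(j)}/(2\pi),$$

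and the numbers $y_j$ are positive and distinct.

Since $\psi$ has no real zeros, the trigonometric polynomial $\Gamma=\sum_n|\hat G(\cdot+n)|^2$ is positive. The orthogonal projection corresponds to $\hat F=\hat G/\Gamma$, so (1) holds. By (5) and $\psi(1)\ne0$, its maximal polynomial order is $\varrho$.

The zero set of $\psi$ is not $1$-periodic, so $r_1$ is not constant. Given an integer $M\ge2$, let $j$ be a power of $2$ with $2^j>M$. No $y_{j'}$ equals $y_j/M$, since this would require $\nu(j')=\nu(j)$ and $j'<j$. So the zeros of $\psi(\omega)/\psi(\omega/M)$ on the line $\operatorname{Im}\omega=y_j$ are spaced $2^j$ apart, and this function does not have period $M$. By (7), $Q$ is not resonant.

Let $N=2^m$, and define $\psi_m$ like $\psi$, with $p_{j+m}$ in place of $p_j$. Then

$$\hat G(\omega)=\tau(\omega)\,\hat B(\omega/N)\,\psi_m(\omega/N),$$

where $\tau$ has period $N$ and $|\tau|\le1$ on $\mathbb R$. The function with transform $\tau(\omega)\hat G(\omega/N)$ lies in $\sigma_{1/N}V$.

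If $\nu(j)<\nu(m)$, then $p_{j+m}=p_j$. Otherwise both $\nu(j)$ and $\nu(j+m)$ are at least $\nu(m)$. In all cases $|p_{j+m}-p_j|\le t_{\nu(m)}$. For real $\omega$ it follows that

$$|\psi_m(\omega)-\psi(\omega)|\le t_{\nu(m)}\sum_{j\ge1}|e(-2^{-j}\omega)-1|\le Ct_{\nu(m)}\log(2+|\omega|).$$

Consequently,

$$\|Q_{1/N}G-G\|^2\le N\int_{\mathbb R}|\hat B|^2|\psi_m-\psi|^2\le C\,2^mt_{\nu(m)}^2,$$

where $C$ depends only on $\varrho$. Each value of $\nu(m_k)$ occurs for only finitely many $k$, so it suffices to choose $t_0,t_1,\dots$ small enough. ∎

REMARKS. 1. A spline space with a rational shift is refinable. So Theorem 1.2 lists all $Q$ for which some density in $L^2$ attains the rate $o(n^{-2\varrho/(2\varrho+1)})$ with admissible bandwidths. They are the resonant operators, except for the projections onto step functions with an irrational shift.

2. The bound (19) holds for every $Q$ that is not a projection, for instance when $F=G$ is a continuous B-spline (the Ciesielski–Durrmeyer operators). It holds whenever $G\in W_2^\varrho$, since the range of a resonant operator contains no non-zero function of that class. By (7), it also holds when $\psi$ is a non-constant polynomial, as for the optimal generators of minimal support in [BTU].

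3. In Theorem 1.3 the ratios $2^{m_{k+1}-m_k}$ may tend to infinity arbitrarily slowly. Now take $\varepsilon_k=2^{-(\varrho+1)m_k}$ and the admissible bandwidths $h_n=n^{-1/(2\varrho+3)}$. By (18),

$$\mathrm{MISE}_n(G,h_n)=O\big(n^{-(2\varrho+2)/(2\varrho+3)}\big)\qquad\text{for }n=2^{(2\varrho+3)m_k}.$$

So the upper limit in (19) cannot be replaced by the lower limit.

4. If $Q$ is a non-resonant projection, then (4) for its tensor power on $\mathbb R^d$, along an admissible sequence, still implies $f\in W_2^\varrho(\mathbb R^d)$. Indeed, $Q_h\otimes I$ fixes the range of $Q_h^{\otimes d}$, so it satisfies (4) as well. Expand $f$ in an orthonormal basis in the last $d-1$ variables. Theorem 1.1, formula (3) and Fatou's lemma give $\partial_1^\varrho f\in L^2$, and likewise for the other variables.

5. For general kernels with $d\ge2$ the classification must be different. The tensor product of the Haar projection with a Ciesielski–Durrmeyer operator has maximal order $1$ and is not a projection. Yet for $g\in W_2^2$ it approximates $1_{[0,1]}\otimes g$ with error $O(h^2)$ along $h=2^{-k}$.

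**References**

[B] A. S. Besicovitch, *Almost Periodic Functions*, Cambridge Univ. Press, Cambridge, 1932.

[BTU] T. Blu, P. Thévenaz and M. Unser, *MOMS: maximal-order interpolation of minimal support*, IEEE Trans. Image Process. 10 (2001), 1069–1080.

[BU] T. Blu and M. Unser, *Approximation error for quasi-interpolators and (multi-)wavelet expansions*, Appl. Comput. Harmon. Anal. 6 (1999), 219–251.

[BDR] C. de Boor, R. A. DeVore and A. Ron, *Approximation from shift-invariant subspaces of* $L_2(\mathbb R^d)$, Trans. Amer. Math. Soc. 341 (1994), 787–806.

[BR] G. Butler and F. Richards, *An $L_p$ saturation theorem for splines*, Canad. J. Math. 24 (1972), 957–966.

[CV] D. Costarelli and G. Vinti, *Approximation properties of the sampling Kantorovich operators: regularization, saturation, inverse results and Favard classes in $L^p$-spaces*, J. Fourier Anal. Appl. 28 (2022), art. 49.

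[DR] R. DeVore and F. Richards, *Saturation and inverse theorems for spline approximation*, in: Spline Functions and Approximation Theory, Internat. Ser. Numer. Math. 21, Birkhäuser, Basel, 1973, 73–82.

[Dz] K. Dziedziul, *Application of Mazur–Orlicz's theorem in AMISE calculation*, Appl. Math. (Warsaw) 29 (2002), 33–41.

[G] D. Gaier, *Saturation bei Spline-Approximation und Quadratur*, Numer. Math. 16 (1970), 129–140.

[GSU] G. Garrigós, A. Seeger and T. Ullrich, *Haar frame characterizations of Besov–Sobolev spaces and optimal embeddings into their dyadic counterparts*, J. Fourier Anal. Appl. 29 (2023), art. 39.

[Kh] A. Khintchine, *Über eine Klasse linearer diophantischer Approximationen*, Rend. Circ. Mat. Palermo 50 (1926), 170–195.

[R] F. Richards, *On the saturation class for spline functions*, Proc. Amer. Math. Soc. 33 (1972), 471–476.

[SF] G. Strang and G. Fix, *A Fourier analysis of the finite element variational method*, in: Constructive Aspects of Functional Analysis, Ed. Cremonese, Roma, 1973, 793–840.

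[WS] G. G. Walter and X. Shen, *Continuous non-negative wavelets and their use in density estimation*, Comm. Statist. Theory Methods 28 (1999), 1–17.
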